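# MATROID REINFORCEMENT WITH NONLINEAR COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matroid reinforcement problem one buys parallel copies of the elements of a matroid, within upper bounds, so as to obtain $k$ disjoint bases. With linear costs this is a linear program with integer extreme points. We ask what can be done when each element has an arbitrary nondecreasing piecewise linear cost. We give two deterministic polynomial algorithms, for any matroid with an independence oracle. The first finds $(1-\epsilon)k$ disjoint bases for at most $1+\ln(1/\epsilon)$ times the optimal cost of $k$ bases. The second finds all $k$ bases for $O(\log 2\rho)$ times the optimal cost, where $\rho$ is the rank, however large $k$ is. Unless P $=$ NP, the first factor is best possible up to lower order terms as $\epsilon\to0$, and the second up to a constant factor.

## 1. Introduction

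Let $M=(E,r)$ be a matroid of rank $\rho=r(E)\ge1$. We say that an integer vector $x\ge0$ *contains $k$ disjoint bases* if there are $k$ bases of $M$ that use each element $e$ at most $x(e)$ times. By [Edmonds, 1965], this is equivalent to

$$x(S)\ge k\big(\rho-r(\bar S)\big)\quad\text{for all } S\subseteq E. \tag{1}$$

The *reinforcement* problem, posed for graphs in [Cunningham, 1985], asks for a cheapest such vector below a bound $u$. For linear costs, [Barahona and Kerivin, 2002] solved it combinatorially and proved that (1) with $0\le x\le u$ is totally dual integral. A more recent algorithm appears in [Quanrud, 2023].

Copies are often not priced one by one. There may be a set-up charge or a quantity discount, or they may be sold only in full cables. So we consider

$$\text{minimize } \sum_e c_e(x(e))\quad\text{subject to (1)},\quad 0\le x\le u,\quad x \text{ integer}. \tag{2}$$

Here $c_e$ is nondecreasing and piecewise linear, with $c_e(0)=0$. It is given by its values at a list of integer breakpoints that includes $0$ and $u(e)$. In particular any nondecreasing table of prices is allowed. All numbers are rational and written in binary, and $M$ is given by an independence oracle. We assume that (2) is feasible, and denote its value by OPT. We may assume $u\le k$. Let $U$ be the largest $u(e)$ for which $c_e$ is not linear, with $U=1$ if all costs are linear.

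Problem (2) is NP-hard. Our question is how much more than OPT a polynomial algorithm must pay, either for all $k$ bases or for nearly all of them.

**Theorem 1.** *For any integer $0\le\Delta<k$, a deterministic polynomial algorithm finds an integer vector $0\le x\le u$ that contains $k-\Delta$ disjoint bases and costs at most*

$$\Big(1+\sum_{p=\Delta+2}^{U}\frac1p\Big)\mathrm{OPT}.$$

*For $0<\epsilon<1$ and $\Delta=\lfloor\epsilon k\rfloor$, this gives at least $(1-\epsilon)k$ bases at cost at most $(1+\ln(1/\epsilon))\mathrm{OPT}$.*

With linear costs and $\Delta=0$ the solution is optimal. For general costs and $\Delta=0$ the factor can be of order $\log k$. The next bound does not depend on $k$.

**Theorem 2.** *A deterministic polynomial algorithm finds a feasible solution of* (2) *of cost $O(\log 2\rho)\,\mathrm{OPT}$.*

**Theorem 3.** *Suppose that* P $\ne$ NP. *There are constants $c,c'>0$ for which the following holds.*

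(a) *Problem* (2) *cannot be approximated within $c\ln\rho$ in polynomial time, even for graphic matroids.*

(b) *Fix $k\ge U>\Delta\ge0$ with $s=\lfloor U/(\Delta+1)\rfloor$ sufficiently large. The factor in Theorem 1 cannot be replaced by $\ln s-c'\ln\ln s$, even for binary matroids.*

(c) *For no fixed $\beta>0$ can a polynomial algorithm always obtain $\beta k$ bases at cost at most* OPT, *even for graphic matroids.*

For small $\epsilon$ and $U=k\ge1/\epsilon$, part (b) gives the lower bound $\ln(1/\epsilon)-O(\ln\ln(1/\epsilon))$. We do not determine the best constant in Theorem 2. Ours is large, and that algorithm uses the ellipsoid method.

We know of no earlier study of (2). The closest result is the greedy algorithm for submodular cover of [Wolsey, 1982]. When each element is bought completely or not at all, it has ratio $1+\ln U$. If it is stopped early, the usual analysis gives $(1-\epsilon)k$ bases within a factor $1+\ln(\rho/\epsilon)$. Its dependence on the numbers is real even in rank one. Take $k=2^m$, elements with $1,2,\dots,2^{m-1}$ copies at price 1 each, and an element with $k$ copies at price 3. The greedy algorithm pays $m+3$.

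Covering integer programs with $m$ rows have an $O(\log m)$ approximation [Kolliopoulos and Young, 2005], but (1) has a row for every flat. For source location, which we treat at the end of Section 5, the published ratio is logarithmic in the demands; see [Bar-Ilan et al., 2001], [Sakashita et al., 2008] and [Kortsarz and Nutov, 2012]. Trade-offs related to Theorem 1 are known for machine activation with general costs, with factor $1+\ln(n/\epsilon)$ [Li and Khuller, 2011], and for density deletion in graphs, with factor $O(1/\epsilon)$ [Chandrasekaran et al., 2025].

Throughout, $\bar S=E\setminus S$, and $x(S)$ is the sum of the components of $x$ in $S$. We abbreviate $S\cup\{e\}$ to $S+e$. If $\sigma$ is submodular and nonnegative, then both $\sigma(F\cup G)$ and $\sigma(F\cap G)$ are at most $\sigma(F)+\sigma(G)$. This will be used several times.

Section 2 describes the subroutine common to both algorithms. Theorem 1 is proved in Section 3. Section 4 contains the main lemma for Theorem 2, whose proof is completed in Section 5. The lower bounds are in Section 6.

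## 2. The basic subroutine

For $\lambda>0$, a real vector $x\ge0$ and $C,F\subseteq E$, define

$$f_\lambda(x,F)=\lambda\big(\rho-r(F)\big)-x(\bar F),\qquad h_\lambda(x,C)=\max\{f_\lambda(x,F): C\subseteq F\subseteq E\}.$$

Thus $h_\lambda(x,C)$ is the largest violation of (1), with $\lambda$ in place of $k$, after $C$ is contracted.

Since $f_\lambda(x,\cdot)$ is supermodular, there is a largest maximizer. We call it $K_\lambda(x,C)$. It is a flat. We have $h_\lambda(x,C)\ge0$, with equality exactly when $K_\lambda(x,C)=E$. For integer $x$ and $\lambda$, the vector $x$ contains $\lambda$ disjoint bases if and only if $K_\lambda(x,\emptyset)=E$. We omit the subscript when $\lambda=k$.

Both $h_\lambda$ and $K_\lambda$ can be computed in polynomial time. One can use submodular minimization, or apply the procedure of [Barahona and Kerivin, 2002, Section 2] to $M/C$. The following properties are standard. Part (b) extends Lemma 1 of that paper.

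**Lemma 1.** *Let $K=K_\lambda(x,C)$.*

(a) *For every $F\supseteq C$ we have $x(K\setminus F)\ge\lambda\big(r(F\cup K)-r(F)\big)$.*

(b) *If $x\le x'$ and $C\subseteq C'$, then $h_\lambda(x',C')\le h_\lambda(x,C)$ and $K\subseteq K_\lambda(x',C')$. If $C\subseteq C'\subseteq K$, then $K_\lambda(x,C')=K$.*

(c) *The function $v\mapsto h_\lambda(x,C)-h_\lambda(x+v,C)$ is subadditive on nonnegative vectors.*

*Proof.* Part (a) restates the inequality

$$f_\lambda(x,F\cup K)-f_\lambda(x,F)\ge f_\lambda(x,K)-f_\lambda(x,F\cap K)\ge0.$$

Take $F=K_\lambda(x',C')$ in (a). Then $f_\lambda(x',F\cup K)\ge f_\lambda(x',F)$, so $K\subseteq F$. The rest of (b) follows from the definitions.

The function in (c) equals $\min_{F\supseteq C}\{\sigma(F)+v(\bar F)\}$, where $\sigma(F)=h_\lambda(x,C)-f_\lambda(x,F)$ is submodular and nonnegative. For a sum of two vectors, use the union of their minimizers. □

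## 3. Reinforcement with a shortfall

We buy copies greedily, as if we wanted $k$ bases, but we contract a flat as soon as it has $k-\Delta$ bases. Every element that remains then has room for at least $\Delta+1$ more useful copies. This removes the expensive last steps of the ordinary greedy algorithm.

Let $x$ be the current integer vector, and suppose that $C=K_{k-\Delta}(x,\emptyset)\neq E$. For $F\supseteq C$ and $e\notin C$ put

$$\sigma(F)=k\big(r(F)-r(C)\big)-x(F\setminus C),\qquad s(e)=\min\{\sigma(F):F\supseteq C+e\},\qquad D=\sigma(E).$$

Then $f(x,F)=D-\sigma(F)$. If $F\ne C$, we have $f_{k-\Delta}(x,C)-f_{k-\Delta}(x,F)\ge1$ and $r(F)>r(C)$. Hence $\sigma(F)\ge\Delta+1$. This shows that

$$s(e)\ge\Delta+1\quad\text{and}\quad D=h(x,C)>0. \tag{3}$$

An *offer* is a pair $(e,a)$ with $e\notin C$ and $a$ an integer, $1\le a\le\min\{s(e),u(e)-x(e)\}$. Its *unit price* is $\big(c_e(x(e)+a)-c_e(x(e))\big)/a$. This is monotone in $a$ on each linear piece of $c_e$, and constant on the first piece. So the least unit price is attained by an offer for which $x(e)+a$ is a breakpoint or $a=s(e)$.

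**Algorithm A**

- **Step 0**. Set $x=0$.
- **Step 1**. Compute $C=K_{k-\Delta}(x,\emptyset)$. If $C=E$, return $x$.
- **Step 2**. Find an offer $(e,a)$ of least unit price, with $x(e)+a$ a breakpoint or $a=s(e)$. Add $a$ to $x(e)$ and go to Step 1.

We use the subscript $i$ for the values at the start of iteration $i$. The offer chosen is $(e_i,a_i)$, and its unit price is $\theta_i$. Put $\theta_0=0$. By Lemma 1(b), $C_i\subseteq C_{i+1}$.

**Lemma 2.** *We have $D_{i+1}\le D_i-a_i$, and the prices $\theta_i$ are nondecreasing. If $a_i=s_i(e_i)$, then $e_i\in C_{i+1}$.*

*Proof.* Write $f'(F)=f(x_{i+1},F)$. Since $a_i\le s_i(e_i)$, the set $C_i$ maximizes $f'$ among its supersets. Thus $D_{i+1}=f'(C_{i+1})\le f'(C_i)=D_i-a_i$.

Let $e\notin C_{i+1}$, and let $F$ attain $s_i(e)$. By supermodularity,

$$s_{i+1}(e)\le f'(C_{i+1})-f'(F\cup C_{i+1})\le f'(F\cap C_{i+1})-f'(F)\le f'(C_i)-f'(F).$$

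The right side is at most $s_i(e)$, and it equals $s_i(e)-a_i$ if $e=e_i$. With (3), this proves the last assertion.

It also shows that every offer $(e,a)$ of iteration $i+1$ with $e\ne e_i$ was available in iteration $i$. If $e=e_i$, then $(e,a_i+a)$ was available. In both cases the new offer has unit price at least $\theta_i$. □

*Proof of Theorem 1.* Let $z$ be an optimal solution of (2). Define

$$m_i(e)=\min\big\{s_i(e),\,(z(e)-x_i(e))^+\big\}\quad\text{for } e\notin C_i,$$

and $m_i(e)=0$ for $e\in C_i$. We first show that

$$m_i(E)\ge D_i. \tag{4}$$

For each $e\notin C_i$ with $m_i(e)=s_i(e)$, take a set attaining $s_i(e)$. Let $F$ be the union of these sets and $C_i$. Then $m_i(F)\ge\sigma_i(F)$. Since $z$ satisfies (1),

$$m_i(\bar F)\ge z(\bar F)-x_i(\bar F)\ge f(x_i,F)=D_i-\sigma_i(F).$$

This proves (4). In particular an offer exists whenever $C_i\ne E$. Each iteration reaches a breakpoint or raises the rank of $C$, so the algorithm is polynomial. At the end $x$ contains $k-\Delta$ disjoint bases, and $D=0$.

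By Lemma 2 and (4), the cost is

$$\sum_i\theta_ia_i=\sum_i(\theta_i-\theta_{i-1})\sum_{j\ge i}a_j\le\sum_e\sum_i(\theta_i-\theta_{i-1})\,m_i(e). \tag{5}$$

Fix $e$ and drop it from the notation. If $m_i>0$, then $(e,m_i)$ is an offer, so

$$\theta_im_i\le c(z)-c(x_i). \tag{6}$$

Let $t$ be the last iteration with $m_t>0$. If there is none, $e$ contributes nothing to (5). If $c$ is linear, its slope is at least $\theta_t$, so $e$ contributes at most $\theta_tz\le c(z)$.

Otherwise $m_i\le U$. Put $q=\Delta+1$ and write $m_i=\min\{m_i,q\}+(m_i-q)^+$. For $i\le t$, inequality (3) gives

$$\min\{m_i,q\}\le\min\{z-x_t,q\}+x_t-x_i\le m_t+x_t-x_i.$$

Therefore

$$\sum_i(\theta_i-\theta_{i-1})\min\{m_i,q\}\le\theta_tm_t+\sum_{j<t,\ e_j=e}\theta_ja_j=\theta_tm_t+c(x_t)\le c(z).$$

For an integer $p\ge1$, (6) shows that $m_i\ge p$ implies $\theta_i\le c(z)/p$. So the differences $\theta_i-\theta_{i-1}$ of these iterations add up to at most $c(z)/p$. Summing over $q<p\le U$ gives

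$$\sum_i(\theta_i-\theta_{i-1})(m_i-q)^+\le c(z)\sum_{p=q+1}^U\frac1p.$$

This proves the first bound. If $\Delta=\lfloor\epsilon k\rfloor$, the last sum is at most $\ln(k/q)\le\ln(1/\epsilon)$. □

## 4. A key lemma

For Theorem 2 we work with *lots*. We are given a finite set $J$, and for each lot $j\in J$ an integer vector $v_j\ge0$ on $E$ and an integer price $d(j)\ge0$. A lot may contain copies of several elements. For $A\subseteq J$ put $v_A=\sum_{j\in A}v_j$. We write $h_\lambda(A,C)$ for $h_\lambda(v_A,C)$, and similarly for $K_\lambda$. From now on $\delta=2^{-12}$.

It is easy to reduce $h$ by a constant factor at cost $O(\mathrm{OPT})$. The difficulty is that about $\log k$ such reductions may be needed. We show that a random purchase that usually removes most of a small violation does more: two independent such purchases put one *fixed* element in $K$ with constant probability.

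We begin with a statement about events. Let $X,Y$ be independent, with the same distribution on a finite set $\Omega$. Call $S\subseteq\Omega\times\Omega$ *rare* if it is invariant under exchanging the coordinates and $\Pr(S)\le2^{-10}$.

**Lemma 3.** *To every rare event $S$ one can assign a function $\psi_S:\Omega\to[0,1]$ such that*

(a) *$\psi_\emptyset=0$, and $\psi_S(X)=1$ whenever $\{X\}\times\Omega\subseteq S$;*

(b) *if $T\subseteq S$ are rare, then $\psi_T\le\psi_S$ and $\mathbb E[\psi_S(X)-\psi_T(X)]\le\frac34\Pr(S\setminus T)$.*

*Proof.* Define

$$p_S(X)=\Pr\nolimits_Y\big((X,Y)\in S\big),\qquad \alpha_S=\min\{1,8p_S\},$$

$$q_S(X)=\mathbb E_Y\max\{1_S(X,Y),\alpha_S(Y)\},\qquad \psi_S=\tfrac43\big(q_S-\tfrac14\big)^+.$$

Part (a) and the monotonicity are immediate.

Let $\mu=\Pr(S\setminus T)$ and $N=\{X:p_S(X)\ge1/8\}$. Then $\Pr(N)\le2^{-7}$ and $\mathbb E\,\alpha_S\le2^{-7}$. Outside $N$ we have $q_S\le1/8+2^{-7}<1/4$, so $\psi_S$ and $\psi_T$ vanish there. Since $\alpha_S=1$ on $N$,

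$$\max\{1_S,\alpha_S(Y)\}-\max\{1_T,\alpha_T(Y)\}\le 1_{S\setminus T}\,1_{\{Y\notin N\}}+\alpha_S(Y)-\alpha_T(Y).$$

By symmetry, the part of $S\setminus T$ with $X\in N$ and $Y\notin N$ has probability at most $\mu/2$. Also $\mathbb E[\alpha_S-\alpha_T]\le8\mu$. Hence

$$\mathbb E[\psi_S-\psi_T]\le\tfrac43\,\mathbb E\big[1_N\,(q_S-q_T)\big]\le\tfrac43\Big(\frac\mu2+2^{-7}\cdot8\mu\Big)=\tfrac34\mu.\qquad\square$$

**Lemma 4.** *Suppose that $K_\lambda(A,C)=C\ne E$ and $D=h_\lambda(A,C)\le\delta\lambda$. Let $X,Y$ be independent, identically distributed subsets of $J\setminus A$. Assume that*

$$\Pr(j\in X)\le\delta\ \text{ for all } j,\qquad \Pr\big(e\in K_\lambda(A\cup X\cup Y,C)\big)\le\delta\ \text{ for all } e\notin C.$$

*Then $\mathbb E\,h_\lambda(A\cup X,C)\ge D/4$.*

*Proof.* We work in $M/C$, with ground set $E'=\bar C$ and rank function $r'$. Let $x$ be the restriction of $v_A$ to $E'$, and put $\sigma(G)=\lambda r'(G)-x(G)$. Then $\sigma\ge0$ and $\sigma(E')=D$. For $Z\subseteq J\setminus A$,

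$$D-h_\lambda(A\cup Z,C)=\min_{G\subseteq E'}\big\{\sigma(G)+v_Z(E'\setminus G)\big\}. \tag{7}$$

For $Z=X\cup Y$ the minimum is at most $D$, and it is attained by $F_0=K_\lambda(A\cup X\cup Y,C)\setminus C$. We shall turn $F_0$ into a set of smaller expected value for $Z=X$.

*Choice of a base.* Given a base $B$ of $M/C$, let $B_e$ be the smallest subset of $B$ that spans $e$. Call $G$ *$B$-closed* if $B_e\subseteq G$ for all $e\in G$. This is equivalent to $r'(G)=|B\cap G|$.

Since $\sigma\ge0$, the vector $x/\lambda$ is a convex combination of independent sets [Edmonds, 1970]. So there is a random base $B$, independent of $X$ and $Y$, with $\lambda\Pr(e\in B)\ge x(e)$ for all $e$. For a fixed set $G$,

$$\Pr(G\text{ is not $B$-closed})\le\mathbb E\big[r'(G)-|B\cap G|\big]\le\sigma(G)/\lambda.$$

Now $\sigma(F_0)\le D\le\delta\lambda$. By averaging, we can fix a base $B$ for which $F_0$ fails to be $B$-closed with probability at most $\delta$. Let $F=F_0$ if $F_0$ is $B$-closed, and $F=E'$ otherwise. Then $F$ is always $B$-closed, $\Pr(e\in F)\le2\delta$ for all $e\in E'$, and

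$$\sigma(F)+v_{X\cup Y}(E'\setminus F)\le D. \tag{8}$$

*A formula for $\sigma$.* For every $G$ we have $x(G)\le\lambda r'(G)\le\lambda|\bigcup_{e\in G}B_e|$. By the supply-demand form of Hall's theorem there are numbers $\phi(e,b)\ge0$, for $b\in B_e$, such that

$$\sum_b\phi(e,b)=x(e),\qquad \pi(b):=\lambda-\sum_e\phi(e,b)\ge0.$$

If $G$ is $B$-closed and has incidence vector $g$, then

$$\sigma(G)=\lambda|B\cap G|-x(G)=\sum_{b\in B}\pi(b)g(b)+\sum_{e,\ b\in B_e}\phi(e,b)\big(g(b)-g(e)\big). \tag{9}$$

*Removing $Y$.* For $e\in E'$ and $j\in J\setminus A$ consider the events

$$S_e=\{e\in F\},\qquad S_{j,e}=S_e\cup\{j\in X\cup Y\}.$$

They are symmetric and have probability at most $4\delta=2^{-10}$. Let $\psi_e$ and $\psi_{j,e}$ be their functions from Lemma 3. For $b\in B_e$ we have $S_e\subseteq S_b$, and so $\psi_e\le\psi_b$. Hence $G=\{e:\psi_e(X)>\tau\}$ is $B$-closed for every $\tau\in(0,1)$.

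Use this $G$ in (7) with $Z=X$, and average over a uniform $\tau$. We have $\psi_{j,e}(X)=1$ for $j\in X$, and $\psi_{j,e}\ge\psi_e$ for all $j$. So (9) gives

$$D-h_\lambda(A\cup X,C)\le\sum_b\pi(b)\psi_b+\sum_{e,b}\phi(e,b)(\psi_b-\psi_e)+\sum_{j,e}v_j(e)(\psi_{j,e}-\psi_e),$$

with all functions evaluated at $X$. By Lemma 3, the expectation of the right side is at most

$$\frac34\Big(\sum_b\pi(b)\Pr(S_b)+\sum_{e,b}\phi(e,b)\Pr(S_b\setminus S_e)+\sum_{j,e}v_j(e)\Pr(S_{j,e}\setminus S_e)\Big).$$

By (9), the expression in parentheses is the expectation of the left side of (8). So it is at most $D$. □

## 5. Exact reinforcement

Call $A\subseteq J$ *feasible* if $v_A$ contains $k$ disjoint bases, and assume that $J$ is feasible. We prove the following.

**Theorem 4.** *A deterministic polynomial algorithm finds a feasible set of lots whose price is within a factor $O(\log2\rho)$ of the minimum.*

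This implies Theorem 2. Scale the costs so that they are integers at integer points. For each element $e$ and $p\ge0$, let $\xi_p$ be the largest integer $\xi\le u(e)$ with $c_e(\xi)<2^p$. Make a free lot with $\xi_0$ copies of $e$. For $p=1,2,\dots$, until $\xi_p=u(e)$, make a lot with $\xi_p-\xi_{p-1}$ copies and price $2^p$. A set of these lots with largest index $p$ supplies at most $\xi_p$ copies, and their true cost is at most the price paid. Conversely, if $2^{p-1}\le c_e(\xi)<2^p$, then the lots $0,\dots,p$ supply at least $\xi$ copies for less than $4c_e(\xi)$. So only a factor 4 is lost.

Let $\Lambda\ge0$ be a guess for the minimum price, and discard all lots of price greater than $\Lambda$. By Lemma 1(c), the incidence vector $y$ of a feasible set satisfies

$$\sum_j y(j)\big(h(A,C)-h(A+j,C)\big)\ge h(A,C)\quad\text{for all } A\subseteq J,\ C\subseteq E. \tag{10}$$

These are the inequalities of [Wolsey, 1982], written for every contraction of $M$. As in [Carr et al., 2000], we do not separate them exactly. Given $y\in[0,1]^J$ with $dy\le\Lambda$, we shall find either a violated inequality (10) or a feasible set of price $O(\log2\rho)\Lambda$. Fix such a vector $y$.

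We use the usual *greedy procedure* for a nonincreasing function $\Phi\ge0$ on sets of lots. While $\Phi(A)\ge1$, it adds the lot with the least ratio of price to decrease of $\Phi$, among those that decrease $\Phi$. Suppose that at each step

$$\sum_jy(j)\big(\Phi(A)-\Phi(A+j)\big)\ge\eta\,\Phi(A). \tag{11}$$

Then the lot chosen satisfies

$$d(j)\le\frac\Lambda\eta\cdot\frac{\Phi(A)-\Phi(A+j)}{\Phi(A)}\le\frac\Lambda\eta\ln\frac{\Phi(A)}{\Phi(A+j)}.$$

The last lot costs at most $\Lambda$. So if the initial value is at most $\Phi_0$, where $\Phi_0\ge1$, the procedure pays at most

$$\big(1+\eta^{-1}\ln\Phi_0\big)\Lambda. \tag{12}$$

Next we need an explicit distribution for Lemma 4. We keep its support small by passing to extreme points, an idea from [Buchbinder and Feldman, 2018].

**Lemma 5.** *Given $A$ and $C$, in polynomial time we can find either a violated inequality* (10), *or the distribution of a random set $X\subseteq J\setminus A$ with at most $|J|+2$ values such that $\Pr(j\in X)\le2y(j)$ for all $j$ and $\mathbb E\,h(A\cup X,C)\le h(A,C)/7$.*

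*Proof.* Let $n=|J|$. Start with $X=\emptyset$. For $t=0,\dots,2n$ we maintain

$$\Pr(j\in X)\le t\,y(j)/n\ \text{ for all } j,\qquad \mathbb E\,h(A\cup X,C)\le(1-1/n)^t\,h(A,C).$$

Test (10) for the pair $(A\cup X,C)$, for each value of $X$. If all tests succeed, add to $X$ an independently drawn lot. It is $j\in J\setminus A$ with probability $y(j)/n$, and nothing is added with the remaining probability. By (10), the conditions now hold for $t+1$.

Together with the equation for the total probability, these conditions are $n+2$ linear constraints on nonnegative weights on the new support. Replace the distribution by an extreme solution. It has at most $n+2$ nonzero weights, of polynomial size. Finally, $(1-1/n)^{2n}<1/7$. □

The next lemma converts the conclusion of Lemma 4 into a function on which the greedy procedure makes progress. Only the marginals of the distribution matter afterwards. This lets us use a different distribution for each $C$ and still pay only once.

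**Lemma 6.** *Suppose that $A_0$ contains every lot with $y(j)>\delta/2$, and that $h(A_0,\emptyset)\le\delta k/(2\rho)$. Let $K(A_0,C)=C\ne E$. In polynomial time we can find either a violated inequality* (10), *or a nonempty set $W\subseteq\bar C$ and a polynomially computable nonincreasing function $\Phi\ge0$ on the supersets of $A_0$ such that*

(a) *$\Phi(A_0)\le66\rho$;*

(b) *if $\Phi(A)<1$, then $W\subseteq K(A,C)$;*

(c) *if $y$ satisfies* (10) *for $(A,C)$, then* (11) *holds with $\eta=\delta/4$.*

*Proof.* Put $D=h(A_0,C)>0$, $\gamma=D/(16\rho)$ and $\lambda=k+\gamma$. Passing from $k$ to $\lambda$ adds $\gamma(\rho-r(F))$ to $f(\cdot,F)$. So $K_\lambda(A_0,C)=C$, and

$$h(A,C)\le h_\lambda(A,C)\le h(A,C)+D/16\quad\text{for all } A.$$

In particular $D'=h_\lambda(A_0,C)$ satisfies $D\le D'\le2D\le\delta\lambda/\rho$.

Apply Lemma 5 to $(A_0,C)$, and suppose that it returns a distribution. Then $\Pr(j\in X)\le\delta$ for all $j$, and

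$$\mathbb E\,h_\lambda(A_0\cup X,C)\le D/7+D/16<D'/4.$$

Let $Z=X\cup Y$, where $Y$ is an independent copy of $X$. By Lemma 4, some element $e$ lies in $K_\lambda(A_0\cup Z,C)\setminus C$ with probability greater than $\delta$. We find it by listing all pairs $(X,Y)$. Let $W$ be the intersection of those sets $K_\lambda(A_0\cup Z,C)\setminus C$ that contain $e$. Then

$$\Pr\big(W\subseteq K_\lambda(A_0\cup Z,C)\big)>\delta. \tag{13}$$

Let $x=v_{A_0}$, and let $\sigma(G)=\lambda r'(G)-x(G)\ge0$ as in Lemma 4. The sets that define $W$ are flats of $M/C$, and each has $\sigma\le D'$ by (7). Since $r'(W)\ge1$, at most $\rho$ of them suffice to obtain $W$. Thus $\sigma(W)\le\rho D'\le\lambda/2$. If $F\supseteq C$ is a flat of $M$ that does not contain $W$, then $r'(W\cap F)<r'(W)$, and so

$$x(W\setminus F)\ge\lambda r'(W)-\lambda/2-\lambda r'(W\cap F)\ge\lambda/2. \tag{14}$$

Let $w$ equal $(\gamma/\lambda)x$ on $W$ and zero elsewhere. Then $w(E)\le\gamma\rho=D/16$. For $A\supseteq A_0$ define

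$$H(A)=h(v_A-w,C),\qquad \Phi(A)=\frac2\gamma\big(H(A)+h(A,C)\big).$$

Since $H(A_0)\le17D/16$, part (a) holds.

For (b), let $F=K(A,C)$. Then $H(A)\ge f(v_A,F)+w(\bar F)\ge w(W\setminus F)$. If $W\not\subseteq F$, this is at least $\gamma/2$ by (14), so $\Phi(A)\ge1$.

For (c), suppose that the event in (13) occurs. Put $v=v_{A\cup Z}$ and $K=K_\lambda(v,C)$. Then $W\subseteq K$ by Lemma 1(b). Since $v-w\ge(k/\lambda)v$, Lemma 1(a) gives

$$(v-w)(K\setminus F)\ge k\big(r(F\cup K)-r(F)\big)\quad\text{for all } F\supseteq C.$$

Therefore $f(v-w,F)\le f(v-w,F\cup K)=f(v,F\cup K)$. It follows that $H(A\cup Z)\le h(A\cup Z,C)\le h(A,C)$.

For the other outcomes we have $H(A\cup Z)\le H(A)$. Also $H(A)\ge h(A,C)$ and $\Pr(j\in Z)\le4y(j)$. By Lemma 1(c),

$$\delta\big(H(A)-h(A,C)\big)\le\mathbb E\big[H(A)-H(A\cup Z)\big]\le4\sum_jy(j)\big(H(A)-H(A+j)\big).$$

Divide by 4 and add (10). Since $\frac\delta4(H-h)+h\ge\frac\delta4(H+h)$, we obtain (c). □

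The rounding algorithm is below. It stops as soon as it meets a violated inequality (10).

**Algorithm B**

- **Step 0**. Set $A=\{j:y(j)>\delta/2\}$.
- **Step 1**. Run the greedy procedure on $2\rho\,h(A,\emptyset)/(\delta k)$, testing (10) for $(A,\emptyset)$ before each addition. Call the result $A_0$.
- **Step 2**. Set $C_1=K(A_0,\emptyset)$. For $i=1,2,\dots$, while $C_i\ne E$, apply Lemma 6 to $C_i$ to obtain $W_i$ and $\Phi_i$, and set $C_{i+1}=K(A_0,C_i\cup W_i)$.
- **Step 3**. Starting from $A_0$, run the greedy procedure on $\sum_i\Phi_i$, testing (10) for all pairs $(A,C_i)$ before each addition. Return $A$.

*Proof of Theorem 4.* Suppose that Algorithm B returns $A$. The sets $C_i$ form a strictly increasing chain of flats, so Step 2 has at most $\rho$ iterations. At the end $\Phi_i(A)<1$ for all $i$.

Let $K=K(A,\emptyset)$. By Lemma 1(b), $C_1\subseteq K$. If $C_i\subseteq K$ and $C_i\ne E$, then $K=K(A,C_i)$, and this contains $W_i$ by Lemma 6(b). Hence $K=K(A,C_i\cup W_i)\supseteq C_{i+1}$. By induction $K=E$, so $A$ is feasible.

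Step 0 costs at most $2\Lambda/\delta$. We apply (12) to Step 1 with $\eta=1$, and to Step 3 with $\eta=\delta/4$. This gives

$$d(A)\le\Big(\frac2\delta+2+\ln\frac{2\rho^2}\delta+\frac4\delta\ln(66\rho^2)\Big)\Lambda=O(\log2\rho)\,\Lambda.$$

Now consider the polytope of all $y\in[0,1]^J$ that satisfy $dy\le\Lambda$ and (10). Its inequalities have polynomial size. So the ellipsoid method decides whether it is empty with polynomially many calls to a separation routine [Grötschel et al., 1988]. We check the explicit constraints and then use Algorithm B in place of that routine. Either some call returns a feasible set of price $O(\log2\rho)\Lambda$, or every call returns a violated inequality and the polytope is empty. In the second case the minimum price exceeds $\Lambda$. A binary search over the integers $\Lambda$ completes the proof. □

Theorem 4 also applies to *source location*. We are given a loopless digraph on a set $V$ of $n$ nodes, with integer arc capacities, integer demands $b(t)$, and node prices. We seek a cheapest $S\subseteq V$ from which each node $t\notin S$, taken separately, can receive a flow of value $b(t)$.

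Choose $k$ greater than the total capacity plus the largest demand. For each $t$ make a graph on $V+o$ as follows. Each arc becomes an edge, with as many free copies as its capacity. The edge $oi$ has $k-\ell(i)$ free copies, where $\ell(i)$ is the capacity leaving $i$, increased by $b(t)$ if $i=t$. The lot of node $i$ adds $k$ copies of $oi$ in each of the $n$ graphs.

Consider a partition of $V+o$, and let $T$ be the union of the parts that avoid $o$. If there are fewer than $|T|$ such parts, its inequality (1) holds because $\ell(V)\le k$. Otherwise the inequality says that the capacity entering $T$, plus $k|S\cap T|$, is at least $b(t)$ when $t\in T$. This is the cut condition for the flow. The direct sum of the $n$ graphic matroids has rank $n^2$. So we obtain a deterministic $O(\log n)$ approximation, whatever the capacities and demands are.

## 6. Lower bounds

*Proof of Theorem 3.* (a) For some constant $c_0>0$, it is NP-hard to approximate a minimum dominating set of an $n$-node graph within $c_0\ln n$ [Raz and Safra, 1997]. Our reduction resembles the one for density deletion in [Chandrasekaran et al., 2025]. Let $N[i]$ be the closed neighborhood of node $i$, and put $k=n$. Make a graph with a root $o$ and two nodes $i,i'$ for each $i$. Its edges are:

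- $i'j$ for $j\in N[i]$, with upper bound 1 and no cost;
- $oj$, with upper bound $k-1$ and no cost;
- $oi'$, with upper bound $k$, cost 0 for up to $k-|N[i]|$ copies, and cost 1 for more.

The rank is $2n$. Given $x$, let $S$ be the set of nodes $i$ for which $oi'$ is paid. Suppose that $S\cap N[j]=\emptyset$. Isolating $j$ and the nodes $i'$ with $i\in N[j]$ cuts at most $k(|N[j]|+1)-1$ copies, so (1) fails.

Conversely, let $S$ be dominating, and pay for the edges $oi'$ with $i\in S$. We build one tree for each $j$. Join $j$ to one node $i'$ with $i\in S\cap N[j]$. Join every $i'$ with $i\in N[j]\setminus S$ to $j$. Join all remaining nodes to $o$. These $k$ trees fit in the available copies. So the reduction preserves the cost.

(b) For large fixed $s$, set cover with sets of size at most $s$ is NP-hard to approximate within $\ln s-O(\ln\ln s)$ [Trevisan, 2001]. We may assume that the family is closed under taking nonempty subsets. Then some optimal cover is a partition.

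Take the binary matroid with a unit vector $e_b$ for each point $b$, and the incidence vector $e_S$ of each set $S$. The element $e_b$ is free and has upper bound $k-\Delta-1$. The element $e_S$ has upper bound $U$, and any positive number of copies costs 1. Every base contains a vector with a nonzero coordinate $b$. So if $x$ contains $k-\Delta$ disjoint bases, the paid sets form a cover.

Conversely, take a cover that is a partition. For each part $S$, choose disjoint sets $I_b\subseteq\{1,\dots,k\}$ of size $\Delta+1$, one for each $b\in S$. Form the $i$-th base from the unit vectors by replacing $e_b$ with $e_S$ whenever $i\in I_b$. Each $e_b$ is used $k-\Delta-1$ times, and each $e_S$ at most $s(\Delta+1)\le U$ times. So OPT is the size of a minimum cover.

(c) The size of a largest bond of a connected graph cannot be approximated within any constant factor unless P $=$ NP [Duarte et al., 2019]. Let the graph have $n$ nodes. Give every edge the upper bound $k$, let one copy be free, and let any larger number cost 1.

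Suppose that $k$ is the size of a largest bond. Paying for a spanning tree on each side of this bond shows that $\mathrm{OPT}\le n-2$. In any solution of cost at most $n-2$ the paid edges do not connect the graph, so we can find a bond that avoids them. If the solution contains $\beta k$ disjoint spanning trees, this bond has at least $\beta k$ edges. Trying every $k\le|E|$ would approximate the largest bond within a constant factor. □
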